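# Tracing the Lasso Path with One Diagonal Linear Network Takes Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthier showed that the running average of a diagonal linear network, trained once from a small initialization, traces the lasso regularization path if that path satisfies a monotonicity condition. We determine the cost of removing this condition, allowing any time-dependent weight decay and any way of averaging the trajectory. To minimize the lasso objective within a factor $1+\eta$ for all penalties in a range of ratio $R$, the worst-case rescaled training time is $R^{\Theta(1/\sqrt\eta)}$, whereas time $R$ suffices in the monotone case. A power-law weight decay with the ordinary running average attains this rate. For the lower bound, we construct data on which every shorter run fails to activate a coordinate that all approximate solutions need at some penalty.

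## 1 Introduction

**Context.** Let $\ell(x)=\frac12\|Xx-y\|^2$, with $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$. A diagonal linear network (DLN) writes $x=u\circ v$ and trains the two factors by gradient flow with weight decay $\lambda\ge0$:
$$
\frac{du}{dt}=-v\circ\nabla\ell(u\circ v)-\lambda u,\qquad \frac{dv}{dt}=-u\circ\nabla\ell(u\circ v)-\lambda v. \tag{1.1}
$$
Weight decay on the factors amounts to a $1$-norm penalty on $x$ [5], and a small initialization has a similar effect [12]. It is therefore natural to compare the network with the lasso,
$$
\mathrm{Lasso}_\nu(x)=\ell(x)+\nu\|x\|_1,\qquad \mathrm{Lasso}^*_\nu=\min_{x\in\mathbb R^d}\mathrm{Lasso}_\nu(x).
$$

Berthier [1] carried out this comparison along the whole trajectory. Take an initialization of size $\varepsilon$ and the rescaled time $s=2t/\log\frac1\varepsilon$. Suppose that $s$ times a lasso solution at penalty $\nu=\lambda+1/s$ is coordinate-wise monotone in $s$. Then, as $\varepsilon\to0$, the running average of the network at time $s$ minimizes $\mathrm{Lasso}_{\lambda+1/s}$. With $\lambda=0$, one run of rescaled length $R$ thus solves the lasso for all $\nu\ge 1/R$. Without monotonicity, the bound in [1] has a data-dependent error term.

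This leaves open whether monotonicity can be dispensed with. The error might disappear with a better average, or with a weight decay that varies during training.

**Contributions.** We allow both modifications and show that they remove the assumption only at an exponential price. Normalize the data so that the path leaves $0$ at $\nu=1$. Informally, our result is the following.

*For one run to solve the lasso within a factor $1+\eta$ at every $\nu\in[1/R,1]$, a rescaled time $R^{\Theta(1/\sqrt\eta)}$ is sufficient and, in the worst case, necessary.*

The upper bound uses a schedule that does not depend on the data. The lower bound holds for schedules tailored to the data, including oscillating and unbounded ones, and for averaging weights chosen with hindsight. It even holds if the lasso is refitted on all the coordinates that the network has activated.

The obstruction is specific to a single run: independent runs achieve accuracy $O(\eta)$ in total rescaled time $O(R/\eta^2)$. For the parametrization $x=u\circ u$, we also prove an exponential lower bound at every initialization scale.

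**Outline.** Sec. 2 states the results for $x=u\circ v$ and discusses earlier work. Sec. 3 states those for $x=u\circ u$. Sec. 4 builds the basic instance and treats the $u\circ u$ case, where the mechanism is easiest to see. Sec. 5 contains the remaining proofs.

**Notations.** The symbol $\circ$ is the coordinate-wise product, and scalar operations apply to vectors coordinate-wise. We write $\xi_+,\xi_-$ for the positive and negative parts of $\xi$, and $\mathbf 1$ for the all-ones vector. For $\xi\ge0$ and $\alpha>0$, the relative entropy is
$$
D(\xi,\alpha)=\sum_i\Big(\xi_i\log\frac{\xi_i}{\alpha_i}-\xi_i+\alpha_i\Big)\ge 0 .
$$

## 2 The $u\circ v$ case — statement of the results

**Setting.** As in [1], the initialization is $u(0)=\sqrt\varepsilon\beta$, $v(0)=\sqrt\varepsilon\gamma$, with $0<\varepsilon<1$ and $\beta_i\ne\pm\gamma_i$ for all $i$. Put
$$
L=\log\frac1\varepsilon,\qquad s=\frac{2t}{L},\qquad \alpha^\pm=\frac14(\beta\pm\gamma)^2 .
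$$
A *schedule* is a locally integrable function $\lambda=\lambda(s)\ge0$. Let $x^\varepsilon(s)=u\circ v$ be the resulting solution of (1.1), and define
$$
\bar x^\varepsilon(s)=\frac1s\int_0^sx^\varepsilon,\qquad \Lambda(s)=1+\int_0^s\lambda .
$$

The data are *normalized* if $\|X^\top y\|_\infty=1$. A vector $\xi$ is *$\eta$-accurate at $\nu$* if
$$
\mathrm{Lasso}_\nu(\xi)\le(1+\eta)\,\mathrm{Lasso}^*_\nu .
$$
This is the relative gap used in the simulations of [1].

A run of length $S$ *covers $[1/R,1]$ at accuracy $\eta$* if, for each $\nu\in[1/R,1]$, the convex hull of $\{x^\varepsilon(s):0\le s\le S\}$ contains an $\eta$-accurate vector. This convex hull contains all iterates and all their weighted averages.

### 2.1 Connection to the lasso under a slowly decreasing weight decay

**Theorem 2.1.** *Let $\lambda>0$ be a schedule such that $1/\lambda$ is locally integrable. Define*
$$
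\nu(s)=\frac{\Lambda(s)}s,\qquad \rho(s)=\nu(s)\cdot\frac1s\int_0^s\frac1\lambda .
$$
*For all data, all $\varepsilon\in(0,1)$, all $s>0$ and all $\xi\in\mathbb R^d$,*
$$
\mathrm{Lasso}_{\nu(s)}(\bar x^\varepsilon(s))\le\rho(s)\,\ell(\xi)+\nu(s)\|\xi\|_1+\frac{\nu(s)H(\xi)}{L},
$$
*where $H(\xi)=D(\xi_+,\alpha^+)+D(\xi_-,\alpha^-)$.*

Apart from the term $1/s$ in $\nu(s)$, the factor $\rho(s)\ge1$ is the ratio of the arithmetic and harmonic means of the schedule. Taking $\xi$ to be a minimizer shows that the relative gap is at most $\rho(s)-1$ as $\varepsilon\to0$, whatever the data.

For constant $\lambda>0$, this bound is $1/(\lambda s)$. In the same setting, the bound of [1, Thm. 2.2] does not vanish as $s\to\infty$ on a nonmonotone path.

**Corollary 2.2.** *Let $0<\eta\le1$, $R\ge2$ and $a=\sqrt\eta/2$. Use the schedule $\lambda(s)=(1-a)(a^2s)^{-a}$. For all normalized data and all small enough $\varepsilon$, the run of length*
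$$
S=\frac7\eta R^{2/\sqrt\eta}\le R^{5/\sqrt\eta}
$$
*covers $[1/R,1]$ at accuracy $\eta$. Only the running averages $\bar x^\varepsilon(s)$ are needed.*

### 2.2 A matching lower bound for all schedules and all averages

The next theorem is the main result.

**Theorem 2.3.** *There are universal constants $\kappa,\eta_0>0$ such that, for all $0<\eta\le\eta_0$ and $R\ge2$, there are normalized data with $n,d\le(\log R)/\sqrt\eta$ and the following property.*

*Fix $\beta,\gamma$ and $S>0$. There is $\varepsilon_0>0$ such that, for every $\varepsilon\le\varepsilon_0$ and every schedule with*
$$
\min\big(S,\Lambda(S)\big)\le R^{\kappa/\sqrt\eta},
$$
*some penalty $\nu\in[1/R,1]$ and some coordinate $i$ satisfy:*

1. *every vector $\xi$ that is $\eta$-accurate at $\nu$ has $\xi_i\ge0.06$;*
2. *$|x^\varepsilon_i(s)|\le\varepsilon^\eta$ for all $s\in[0,S]$.*

For small $\varepsilon$, such a run does not cover $[1/R,1]$ at accuracy $\eta$. Signed averages with bounded total weight fail as well. So does any estimator supported on the coordinates that exceed $\varepsilon^\eta$ in absolute value at some time.

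Let $S_*(\eta,R)$ be the infimum of the lengths $S$ such that, for all normalized data and all small enough $\varepsilon$, some run of length $S$ covers $[1/R,1]$ at accuracy $\eta$. For $\eta\le\eta_0$ and $R\ge2$, we have
$$
R^{\kappa/\sqrt\eta}\le S_*(\eta,R)\le R^{5/\sqrt\eta}.
$$
Equivalently, once $S$ exceeds a fixed power of $R$, the best worst-case gap achievable in time $S$ is of order $(\log R/\log S)^2$.

Without weight decay, $\Lambda\equiv1$, so Thm. 2.3 applies to every horizon $S$. On the data that it provides for $\eta=\eta_0$, neither a change of time parametrization nor a change of averaging restores the exact connection of [1].

Restarting avoids the exponential cost. By Thm. 2.1, a run with constant $\lambda$ and length $1/(\eta\lambda)$ has limiting gap at most $\eta$ at $\nu=(1+\eta)\lambda$. Changing $\nu$ by a factor $1+\eta$ changes every objective value by at most that factor. Separate runs with $\lambda=(1+\eta)^{-k}$ therefore give accuracy $O(\eta)$ on $[1/R,1]$ in total time $O(R/\eta^2)$.

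### 2.3 Related work and final remarks

**Additional related work.** The setting, the rescaled time and the use of the running average come from [1]. Small-initialization limits of these dynamics are also studied in [2, 3, 11]. Osher et al. [10] had noted that the mean path of the Bregman inverse scale space flow equals the lasso path as long as no variable is dropped.

Jacobs and Burkholz [6] and Jacobs, Zhou and Burkholz [7] showed that time-dependent weight decay gives a time-dependent mirror flow. They characterized its limit when the total weight decay is finite. Our starting formula (5.1) is a form of their representation. Our results concern the whole path and the time needed to traverse it.

For ridge regression, Neu and Rosasco [9] and Wu, Braverman and Yang [13] obtain adjustable regularization by reweighting one gradient trajectory. Thm. 2.3 limits any analogue for the lasso and DLNs.

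Mairal and Yu [8] showed that an approximate lasso path needs only $O(\log R/\sqrt\eta)$ segments. Here the same quantity appears as the *logarithm* of the training time. The need for a very slow schedule is reminiscent of simulated annealing [4], although the lasso is convex and our dynamics are deterministic.

**Final remarks.** The constants $\kappa$ and $\eta_0$ given by the proof are very small, and we do not determine the best constant in the exponent. The lower bound is a worst-case statement, compatible with the small gaps observed on random data in [1]. It is proved for small $\varepsilon$. The next section removes this restriction for tied weights and a fixed range of penalties.

## 3 The $u\circ u$ case — statement of the results

**Setting.** With $x=u\circ u$, the dynamics of [1] become
$$
\frac{dx}{dt}=-4x\circ\nabla\ell(x)-4\lambda x. \tag{3.1}
$$
Accuracy is now measured against the minimum of $\mathrm{Lasso}_\nu$ over $x\ge0$. With $s=4t/L$, the results of Sec. 2 remain true for nonnegative vectors $\xi$; see the end of Sec. 5.

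The following bound is non-asymptotic and is stated in the original time $t$.

**Theorem 3.1.** *Let $0<\eta\le10^{-6}$ and $N=\lfloor1/(800\sqrt\eta)\rfloor$. There are normalized data with $n=N+2$, $d=5N+1$, $\|y\|=1$ and column norms in $[3/4,3/2]$ with the following property.*

*Let $\varepsilon>0$ be arbitrary, and let $\lambda(t)$ be any locally integrable real function. If the solution of (3.1) on $[0,T]$, started from $x(0)=\varepsilon\mathbf 1$, covers $[1/2,1]$ at accuracy $\eta$, then*
$$
T\ge\frac16\Big(\frac{60}{59}\Big)^N .
$$

Thus halving the penalty already takes time $e^{\Omega(1/\sqrt\eta)}$, even if negative weight decay is permitted.

## 4 The $u\circ u$ case — proofs of the results

### 4.1 Sketch of proof

Weight decay multiplies all coordinates by the same factor. The ratio of two coordinates is therefore determined by the elapsed time and the integrated trajectory $z$.

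We choose $N$ features $F_j$, each of which the lasso needs at its own penalty $\nu_j$. We pair each one with a *decoy* $G_j$. The decoy is slightly better correlated with $y$, but it creates an error on a sample that no other feature touches. The network prefers $G_j$ to $F_j$ until enough of this error has accumulated.

The threshold grows with training: $F_j$ can be used only after $G_j$ has come to represent a constant fraction of $z$. The coordinates of $z$ never decrease. For $N$ different coordinates to reach a constant fraction in turn, their sum must grow exponentially in $N$.

### 4.2 The basic instance

Let $N\ge1$ and $h=1/(8N)$. Put $\theta_i=ih$ for $0\le i\le4N$, and $J=\{N+1,\dots,2N\}$. Thus $\theta_i\in[0,\frac12]$, and $\theta_j\in(\frac18,\frac14]$ for $j\in J$.

Let $f_1,f_2,(e_j)_{j\in J}$ be the canonical basis of $\mathbb R^{N+2}$. Take $y=f_1$, and let $X$ have the columns
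$$
F_i=(1-\theta_i^2)f_1-(1-2\theta_i)f_2\quad(0\le i\le4N),\qquad G_j=F_j+\frac{h^2}2f_1+3he_j\quad(j\in J).
$$
We index coordinates by the columns $A$ themselves, and write $\theta_A=\theta_i$ if $A$ is $F_i$ or $G_i$. The following facts are immediate:

- $\langle A,y\rangle\in[\frac34,1]$ for every column and $\langle F_0,y\rangle=1$, so the data are normalized.
- Inner products between columns are nonnegative.
- Column norms lie in $[\frac34,\frac32]$, and $\|G_j\|\ge1$.
- $F_{4N}=\frac34y$.

For a vector $p=\tau y-Xz$, put $p_1=\langle f_1,p\rangle$, $p_2=\langle f_2,p\rangle$ and $c_A=\langle A,p\rangle$. Direct computation gives
$$
p_1=\tau-\sum_A\langle A,y\rangle z_A,\qquad p_2=\sum_A(1-2\theta_A)z_A, \tag{4.1}
$$
$$
c_{F_i}=(1-\theta_i^2)p_1-(1-2\theta_i)p_2, \tag{4.2}
$$
$$
c_{F_i}-c_{F_{i\pm1}}=h^2p_1\mp2h(p_2-\theta_ip_1), \tag{4.3}
$$
$$
c_{G_j}-c_{F_j}=h^2\Big(\frac{p_1}2-9z_{G_j}\Big). \tag{4.4}
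$$
We also set $\varphi(\theta)=1-\theta+\theta^2$, which lies in $[\frac34,1]$ for $\theta\in[0,\frac12]$.

From now on, $N=\lfloor1/(800\sqrt\eta)\rfloor$, so that
$$
\eta\le10^{-4}h^2. \tag{4.5}
$$

### 4.3 Approximate lasso solutions of the basic instance

**Lemma 4.1.** *For each $j\in J$, there is $\nu_j\in[\frac12,1]$ such that $\mathrm{Lasso}_{\nu_j}$ has a nonnegative minimizer, and every $\xi$ with $\mathrm{Lasso}_{\nu_j}(\xi)\le\mathrm{Lasso}^*_{\nu_j}+10^{-4}h^2$ satisfies*
$$
\xi_{F_j}\ge0.06,\qquad \xi_{G_j}\le0.07,\qquad \sum_{A\ne F_j,G_j}|\xi_A|\le3\cdot10^{-4}.
$$

*Proof.* Write $\theta=\theta_j$ and set
$$
q=\frac\theta{1-2\theta}\in\Big[\frac16,\frac12\Big],\qquad \omega=\Big(1+q(1-\theta^2)+\frac{h^2}{36}\Big)^{-1},\qquad \nu_j=\omega\varphi(\theta).
$$
Since $q\theta^2\ge h^2/36$, we have $\omega\in[\frac23,1]$, and hence $\nu_j\in[\frac12,1]$.

Let $\xi^*$ have the two nonzero coordinates
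$$
\xi^*_{G_j}=\frac\omega{18},\qquad \xi^*_{F_j}=\Big(q-\frac1{18}\Big)\omega\ge\frac2{27}.
$$
Its residual is $w=y-X\xi^*=\omega(f_1+\theta f_2-\frac h6e_j)$. Therefore
$$
\langle F_i,w\rangle=\nu_j-\omega(\theta_i-\theta)^2,\qquad \langle G_i,w\rangle=\langle F_i,w\rangle+\frac{\omega h^2}2\,1_{i\ne j}.
$$
The correlations of $F_j$ and $G_j$ with $w$ equal $\nu_j$. All the others lie in $[0,\nu_j-h^2/3]$. With $\zeta=\xi-\xi^*$, expanding the square gives
$$
\begin{aligned}
\mathrm{Lasso}_{\nu_j}(\xi)-\mathrm{Lasso}_{\nu_j}(\xi^*)&=\frac12\|X\zeta\|^2+\sum_A\big(\nu_j|\xi_A|-\langle A,w\rangle\xi_A\big)\\
&\ge\frac12\|X\zeta\|^2+\frac{h^2}3\sum_{A\ne F_j,G_j}|\xi_A| .
\end{aligned}
$$
So $\xi^*$ is a minimizer. Under the hypothesis on $\xi$, we obtain the third bound, and also $\|X\zeta\|\le0.015h$.

The $e_j$-coordinate of $X\zeta$ gives $|\zeta_{G_j}|\le0.005$. Its $f_2$-coordinate gives
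$$
\tfrac12|\zeta_{F_j}+\zeta_{G_j}|\le0.015h+3\cdot10^{-4}\le0.0025 .
$$
Hence $|\zeta_{F_j}|\le0.01$, and the first two bounds follow. ∎

### 4.4 Proof of Theorem 3.1

Put $z(t)=4\int_0^tx$ and $p(t)=4ty-Xz(t)$. Integrating (3.1) gives
$$
x_A(t)=\varepsilon\exp\Big(c_A(t)-4\int_0^t\lambda\Big).
$$
In particular, each $z_A$ is nonnegative and nondecreasing.

Fix $j\in J$. The convex hull of the trajectory contains a vector $\xi$ that is $\eta$-accurate at $\nu_j$. Since $\mathrm{Lasso}^*_{\nu_j}\le\ell(0)=\frac12$, Lemma 4.1 applies by (4.5). It yields
$$
\xi_{F_j}-\tfrac17\xi_{G_j}-150(\xi_{F_{j-1}}+\xi_{F_{j+1}})\ge0.06-0.01-0.045>0 .
$$
The same linear form is therefore positive at $x(t_j)$ for some $t_j\le T$. At that time,
$$
c_{F_j}-c_{F_{j\pm1}}>\log150>5,\qquad c_{G_j}-c_{F_j}<\log7<2 .
$$
By (4.3), the first two inequalities imply $h^2p_1>5$ and $p_2\le(\theta_j+h/2)p_1\le p_1/3$. By (4.4), the last one implies
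$$
9z_{G_j}>\frac{p_1}2-\frac2{h^2}>\frac{p_1}{10}.
$$
Moreover, $p_1>5/h^2\ge320$, and (4.1) gives $p_2\ge\frac12\sum_{i\in J}z_{G_i}$. Consequently,
$$
z_{G_j}(t_j)\ge1,\qquad z_{G_j}(t_j)\ge\frac1{60}\sum_{i\in J}z_{G_i}(t_j). \tag{4.6}
$$

Enumerate $J$ as $j_1,\dots,j_N$ with $t_{j_1}\le\dots\le t_{j_N}$, and put $Z_k=\sum_{l\le k}z_{G_{j_l}}(t_{j_l})$. Monotonicity of $z$ and (4.6) give $Z_1\ge1$ and $Z_k-Z_{k-1}\ge Z_k/60$. Thus $Z_N\ge(60/59)^{N-1}$.

At time $t_{j_N}$, Eq. (4.1) gives $0<p_1\le4T-\frac34Z_N$. Hence
$$
T\ge\frac3{16}\Big(\frac{60}{59}\Big)^{N-1}\ge\frac16\Big(\frac{60}{59}\Big)^N. \qquad ∎
$$

## 5 The $u\circ v$ case — proofs of the results

Secs. 5.1–5.2 apply to arbitrary data and prove the upper bounds. The lower bound uses about $\log R$ rescaled copies of the basic instance (Sec. 5.3). Two new difficulties then arise. Coordinates may become negative, which we exclude in Sec. 5.4. A schedule might also make progress on many copies at once, which we exclude in Secs. 5.5–5.6.

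### 5.1 Mirror flow interpretation

We drop the superscript $\varepsilon$, and primes denote derivatives in $s$. As in [1], write $x=x^+-x^-$ with $x^\pm=\frac14(u\pm v)^2$. Eq. (1.1) gives
$$
(x^\pm)'=L\,x^\pm\circ\big(\pm X^\top(y-Xx)-\lambda\mathbf 1\big).
$$
With $p(s)=\int_0^s(y-Xx)$ and $c=X^\top p$, this integrates to
$$
x_i^\pm(s)=\alpha_i^\pm\,\varepsilon^{\Lambda(s)\mp c_i(s)}. \tag{5.1}
$$

The total mass $W=\|x^+\|_1+\|x^-\|_1=\frac12(\|u\|^2+\|v\|^2)$ satisfies
$$
W'=L\big(\langle Xx,y-Xx\rangle-\lambda W\big)\le L\|y\|^2/4 .
$$
So the solution exists for all times, and $W=O(L)$ on any fixed interval $[0,S]$ as $\varepsilon\to0$. By (5.1),
$$
c_i(s)\le\Lambda(s)+O\Big(\frac{\log L}L\Big), \tag{5.2}
$$
uniformly over $i$, over $s\in[0,S]$ and over all schedules.

### 5.2 Proofs of Theorem 2.1 and Corollary 2.2

*Proof of Theorem 2.1.* By (5.1), $\pm c=\Lambda\mathbf 1+L^{-1}\log(x^\pm/\alpha^\pm)$. Hence
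$$
\begin{aligned}
\langle p,X(\xi-x)\rangle&=\Lambda(\|\xi\|_1-W)+\frac1L\sum_\pm\Big\langle\log\frac{x^\pm}{\alpha^\pm},\,\xi_\pm-x^\pm\Big\rangle\\
&\le\Lambda(\|\xi\|_1-W)+\frac{H(\xi)}L .
\end{aligned}
$$
The inequality holds because $D(\cdot,\alpha)$ is convex and nonnegative, with gradient $\log(\cdot/\alpha)$.

Define
$$
V(s)=\frac{\|p(s)\|^2}{2\Lambda(s)}+\int_0^sW .
$$
Since $\Lambda\ge1$, for almost every $s$,
$$
\begin{aligned}
V'&=\Big\langle\frac p\Lambda,y-X\xi\Big\rangle-\frac\lambda2\Big\|\frac p\Lambda\Big\|^2+\frac{\langle p,X(\xi-x)\rangle}\Lambda+W\\
&\le\frac{\ell(\xi)}\lambda+\|\xi\|_1+\frac{H(\xi)}L .
\end{aligned}
$$
On the other hand, $y-X\bar x=p/s$ and $\|\bar x\|_1\le\frac1s\int_0^sW$. Therefore $\mathrm{Lasso}_{\nu(s)}(\bar x(s))\le\nu(s)V(s)/s$. Integrating the bound on $V'$ from $V(0)=0$ concludes the proof. ∎

*Proof of Corollary 2.2.* For $s\ge a^{-2}$,
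$$
\nu(s)=\frac1s+(a^2s)^{-a}\le(1+a^2)(a^2s)^{-a},\qquad \frac1s\int_0^s\frac1\lambda=\frac{(a^2s)^a}{1-a^2}.
$$
Thus $\rho(s)\le\frac{1+a^2}{1-a^2}\le1+\frac23\eta$.

The function $\nu$ is continuous and exceeds $1$ at $s=a^{-2}$. It is at most $1/R$ at time
$$
a^{-2}\big((1+a^2)R\big)^{1/a}\le\frac{4\sqrt e}\eta R^{2/\sqrt\eta}\le S .
$$
So it takes every value of $[1/R,1]$ on $[a^{-2},S]$.

Apply Thm. 2.1 with $\xi$ a minimizer. For $\nu\in[1/R,1]$, we have $\|\xi\|_1\le R\,\ell(0)$ and $\mathrm{Lasso}^*_\nu\ge\mathrm{Lasso}^*_{1/R}>0$. The term $\nu H(\xi)/L$ is therefore at most $\frac\eta3\mathrm{Lasso}^*_\nu$ for small $\varepsilon$, uniformly in $\nu$.

Finally, $7/\eta\le8^{1/\sqrt\eta}\le R^{3/\sqrt\eta}$. ∎

### 5.3 The multiscale instance

Assume that $\eta_0$ is small enough that $h\le1/16000$. Let $K$ be the largest integer with $2\cdot10^{6(K-1)}\le R$. Then
$$
\frac{\log R}{15}\le K\le2\log R .
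$$

From here on, $(X,y)$ denotes the basic instance. For $0\le k<K$, put $b_k=100^{-k}$. The data of Thm. 2.3 have a block-diagonal design with blocks $b_k^2X$, and a response with blocks $b_ky$. They are normalized, and $n\le d=K(5N+1)\le(\log R)/\sqrt\eta$.

**Lemma 5.1.** *For each block $k$ and each $j\in J$, the penalty $\nu=b_k^3\nu_j$ lies in $[1/R,1]$. Every vector that is $\eta$-accurate at $\nu$ has a coefficient at least $0.06$ on the column $F_j$ of block $k$.*

*Proof.* The first claim follows from the choice of $K$. If $\xi$ has blocks $\xi^{(l)}$, its objective value is
$$
\sum_lb_l^2\Big[\frac12\big\|X(b_l\xi^{(l)})-y\big\|^2+\frac\nu{b_l^3}\big\|b_l\xi^{(l)}\big\|_1\Big].
$$
To bound the minimum, use $0$ in the blocks $l\ge k$, and interpolate with $F_{4N}=\frac34y$ in the blocks $l<k$. The resulting value is at most
$$
\frac12\sum_{l\ge k}b_l^2+\frac43\sum_{l<k}\frac{b_k^3}{b_l}\le b_k^2 .
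$$
The objective is separable. Hence, if $\xi$ is $\eta$-accurate, then $b_k\xi^{(k)}$ has additive gap at most $\eta$ for the basic instance at $\nu_j$. Apply (4.5) and Lemma 4.1, and use $b_k\le1$. ∎

It remains to show that one of these $KN$ coordinates stays negligible.

### 5.4 The dynamics of one block

Fix $\beta,\gamma$ and $S$. Below, $\varepsilon$ is small enough, and $o(1)$ denotes a quantity that tends to $0$ as $\varepsilon\to0$, **uniformly over all schedules and all times in $[0,S]$**.

Fix a block and write $b=b_k$. For its columns $A$, set
$$
z_A(s)=b^4\int_0^sx_A,\qquad p(s)=b^3s\,y-Xz(s).
$$
The numbers $c_A=\langle A,p\rangle$ are exactly the correlations that appear in (5.1) for this block. They satisfy (4.1)–(4.4) with $\tau=b^3s$, and $c_A\le\Lambda+o(1)$ by (5.2).

Call $A$ *active* at time $s$ if $c_A(s)\ge\Lambda(s)-L^{-1/2}$. By (5.1), an inactive column has $x_A^+\le\alpha_A^+e^{-\sqrt L}=o(1)$.

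Let $\psi(\theta)=\theta/\varphi(\theta)$. This function increases on $[0,\frac12]$, with
$$
\psi(\tfrac14)=\tfrac4{13},\qquad \psi(\tfrac38)=\tfrac{24}{49},\qquad \psi(\tfrac12)=\tfrac23 .
$$

**Lemma 5.2.** *The following hold on $[0,S]$.*

*(a) We have $x_A^-\le\alpha_A^-\varepsilon^{1/4}$. Every increment of $z_A$ or of $p_2$ is at least $-o(1)$. The increment of $z_A$ is $o(1)$ over any interval in whose interior $A$ is inactive.*

*(b) If $A$ is active, then $p_2\ge(\psi(\theta_A)-3h)\Lambda$. If moreover $\theta_A<\frac12$, then $p_2\le(\psi(\theta_A)+3h)\Lambda$.*

*(c) We have $-o(1)\le p_1\le\frac43\Lambda+o(1)$ and $-o(1)\le p_2\le0.7\Lambda$.*

*Proof.* Let $S'\le S$ be the largest time such that $c_A\ge-\frac34\Lambda$ on $[0,S']$ for every column of the block. We prove the claims on $[0,S']$, and then show that $S'=S$.

(a) This follows from (5.1) and (4.1). In particular, $z_A\ge-o(1)$ and $p_2\ge-o(1)$.

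(b) Suppose that $A$ is active, with $\theta_A=\theta_i=\theta$. By (a),
$$
\Lambda-o(1)\le c_A\le\langle A,y\rangle p_1+o(1).
$$
Thus $p_1\ge1-o(1)$, and we may set $r=p_2/p_1$. By (4.4) and (5.2), for every $l$,
$$
c_{F_l}-o(1)\le\Lambda\le c_{F_i}+\frac{h^2}2p_1+o(1). \tag{5.3}
$$
Taking $l=i\pm1$ and using (4.3) gives $\pm(r-\theta)\le\frac34h+o(1)$, whenever that neighbor exists. For $i=0$, the lower bound on $r$ follows instead from $p_2\ge-o(1)$.

If $i=4N$, activity gives $p_1\ge\frac43\Lambda-o(1)$. Then $p_2/\Lambda\ge\frac23-h-o(1)$, as required.

If $i<4N$, we have $|r-\theta|\le\frac34h+o(1)$. Also, $c_{F_i}/p_1=\varphi(\theta)-(1-2\theta)(r-\theta)$ by (4.2). Eq. (5.3) with $l=i$ now gives $|\Lambda/p_1-\varphi(\theta)|\le h$. Hence
$$
\Big|\frac{p_2}\Lambda-\psi(\theta)\Big|=\Big|\frac r{\Lambda/p_1}-\frac\theta{\varphi(\theta)}\Big|\le\frac{(1+\psi(\theta))h}{\varphi(\theta)-h}\le3h .
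$$

(c) The upper bound on $p_1$ is (5.2) for $F_{4N}$. For the lower bound at time $s$, consider the last time in $[0,s]$ at which some column is active, or time $0$ if there is none. At that time $p_1\ge0$. Afterwards, $p_1$ decreases by at most $o(1)$, by (a) and (4.1).

Similarly, consider the last time at which a column with $\theta_A<\frac12$ is active. At that time $p_2\le(\frac23+3h)\Lambda$ by (b). Afterwards, $p_2$ changes by $o(1)$ and $\Lambda$ does not decrease. Thus $p_2\le0.7\Lambda$.

It remains to show that $S'=S$. When $G_j$ is active, (4.4) and (5.2) give $z_{G_j}\le p_1/18+o(1)$. The same last-time argument then gives $z_{G_j}\le\Lambda$ throughout $[0,S']$. By (4.2), (4.4) and (c), every column satisfies
$$
c_A\ge-(0.7+9h^2)\Lambda-o(1)>-\tfrac34\Lambda\qquad\text{on }[0,S'].
$$
By continuity, $S'=S$. ∎

### 5.5 Counting the coordinates that the network reaches

Put $\delta=1/400$ and $\Lambda_m=(1+\delta)^m$. Let $B=\min(S+1,\Lambda(S))$, and let $M$ be the largest integer with $\Lambda_M\le B$. Then $M\le401\log B$. Since $B\le S+1$, a sum of $M+1$ terms $o(1)$ is still $o(1)$.

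Let $s_m$ be the first time at which $\Lambda=\Lambda_m$, or $S$ if there is no such time in $[0,S]$. The *epochs* are the intervals $E_m=[s_m,s_{m+1}]$ for $0\le m\le M$. They are the same for all blocks, and $\Lambda_m\le\Lambda\le\Lambda_{m+1}$ on $E_m$.

For the block under study, define the rescaled duration of an epoch and the gain of a decoy by
$$
\tau_m=b^3(s_{m+1}-s_m),\qquad g_{j,m}=b^4\int_{E_m}x^+_{G_j}\ge0 .
$$
Call the epoch *short* if $\tau_m<\delta^2\Lambda_m$, *long* if $\tau_m>5\Lambda_m$, and *regular* otherwise.

**Lemma 5.3.**

*(a) We have $g_{j,m}\le\min(\delta\Lambda_m,\tau_m)+o(1)$. If $G_j$ is never active in $E_m$, then $g_{j,m}=o(1)$.*

*(b) We have $\sum_{j\in J}g_{j,m}\le2\Lambda_m$.*

*(c) If $E_m$ is long and a decoy is active in $E_{m'}$ with $m'>m$, then $\Lambda_{m'}\ge\frac32\Lambda_m$.*

*Proof.* (a) The second claim holds because $x^+_{G_j}=o(1)$ at inactive times. Otherwise, let $\Delta$ denote increments between the first and last times at which $G_j$ is active in $E_m$. Then $g_{j,m}=\Delta z_{G_j}+o(1)$.

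By (4.1) and Lemma 5.2(a), $\Delta z_{G_j}\le2\Delta p_2+o(1)$. Since $\psi(\theta_j)+3h\le0.31$ and $12h\le0.3\delta$, Lemma 5.2(b) gives
$$
2\Delta p_2\le2\big[(\psi(\theta_j)+3h)(1+\delta)-(\psi(\theta_j)-3h)\big]\Lambda_m\le\delta\Lambda_m .
$$
For the other bound, $c_{G_j}=\Lambda+o(1)$ at both times, and $\Lambda$ is nondecreasing. Hence
$$
-o(1)\le\Delta c_{G_j}\le\langle G_j,y\rangle\tau_m-\sum_A\langle G_j,A\rangle\Delta z_A\le\tau_m-\Delta z_{G_j}+o(1).
$$
Here we used $\langle G_j,A\rangle\ge0$, $\|G_j\|\ge1$ and $\langle G_j,y\rangle\le1$.

(b) By (4.1) and Lemma 5.2, the sum is at most $2p_2(s_{m+1})+o(1)\le1.4\Lambda_{m+1}+o(1)$.

(c) We first show that some column with $\theta_A\ge\frac38$ is active during $E_m$. Suppose not, and let $\Delta$ now denote increments over $E_m$. These columns have $\Delta z_A=o(1)$, and all the others have $1-2\theta_A>\frac14$. By (4.1) and Lemma 5.2,
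$$
\tau_m=\Delta p_1+\sum_A\langle A,y\rangle\Delta z_A\le\Delta p_1+4\Delta p_2+o(1)\le\Big(\frac43+2.8\Big)\Lambda_{m+1}+o(1)<5\Lambda_m .
$$
This contradicts the assumption that $E_m$ is long.

Lemma 5.2(a)–(b) now gives $p_2\ge0.48\Lambda_m$ from time $s_{m+1}$ on. When a decoy is active in $E_{m'}$, we have $p_2\le0.31\Lambda_{m'+1}\le0.32\Lambda_{m'}$. The claim follows. ∎

For $j\in J$, say that $F_j$ is *reached* if $c_{F_j}(\sigma)\ge\Lambda(\sigma)-h^2/8$ for some $\sigma\in[0,S]$.

**Lemma 5.4.** *In each block, the number of reached columns is at most $100$ times the number of regular epochs.*

*Proof.* Suppose that $F_j$ is reached at time $\sigma$. Since $\theta_j>\frac18$, Eq. (4.2) gives
$$
\tfrac{63}{64}\,p_1(\sigma)\ge\Lambda(\sigma)-h^2/8-o(1).
$$
Thus $p_1(\sigma)\ge\Lambda(\sigma)$. Also $p_1(\sigma)\le S+o(1)$ by (4.1), so $\Lambda(\sigma)\le B$. Hence $\sigma$ belongs to an epoch $E_{m_0}$ with $m_0\le M$.

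By (5.2), $c_{G_j}(\sigma)-c_{F_j}(\sigma)\le h^2/8+o(1)$. Eq. (4.4) then gives
$$
\sum_{m\le m_0}g_{j,m}\ge z_{G_j}(\sigma)\ge\frac19\Big(\frac{\Lambda(\sigma)}2-\frac18\Big)-o(1)\ge\frac{\Lambda_{m_0}}{30}. \tag{5.4}
$$

By Lemma 5.3(a), short epochs contribute to this sum at most
$$
\delta^2\sum_{m\le m_0}\Lambda_m+o(1)\le\delta(1+\delta)\Lambda_{m_0}+o(1).
$$
Next consider the long epochs in which $G_j$ is active. By Lemma 5.3(c), their successive values of $\Lambda_m$ have ratios at least $\frac32$. Those with $m\le m_0$ therefore have $\sum\Lambda_m\le3\Lambda_{m_0}$. By Lemma 5.3(a), long epochs contribute at most $3\delta\Lambda_{m_0}+o(1)$.

Together, short and long epochs contribute at most $5\delta\Lambda_{m_0}=\Lambda_{m_0}/80$. Eq. (5.4) thus implies
$$
\sum_{m\text{ regular}}\frac{g_{j,m}}{\Lambda_m}\ge\frac1{30}-\frac1{80}>\frac1{50}.
$$
Sum this inequality over the reached columns and apply Lemma 5.3(b). ∎

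### 5.6 Proof of Theorem 2.3

The epoch $E_m$ is regular for block $k$ exactly when
$$
\delta^2\le10^{-6k}\,\frac{s_{m+1}-s_m}{\Lambda_m}\le5 .
$$
Since $5/\delta^2=8\cdot10^5<10^6$, each epoch is regular for at most one block.

The hypothesis of the theorem gives $B\le2R^{\kappa/\sqrt\eta}$. By Lemma 5.4, the number of reached columns over all blocks is at most
$$
100(M+1)\le100+40100\Big(\log2+\frac{\kappa\log R}{\sqrt\eta}\Big).
$$
On the other hand, the number of columns $F_j$ with $j\in J$, over all blocks, is
$$
KN\ge\frac{\log R}{24000\sqrt\eta}.
$$
For small enough universal constants $\kappa$ and $\eta_0$, the second number exceeds the first for all $R\ge2$ and $\eta\le\eta_0$. Some such column is therefore never reached.

Let $i$ be its coordinate. Lemma 5.1 gives the first conclusion of the theorem. By (5.1) and Lemma 5.2(a),
$$
|x_i^\varepsilon(s)|\le\alpha_i^+\varepsilon^{h^2/8}+\alpha_i^-\varepsilon^{1/4}\qquad\text{for all }s\in[0,S].
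$$
By (4.5), this is at most $\varepsilon^\eta$ for small $\varepsilon$, which is the second conclusion. None of the smallness conditions on $\varepsilon$ depended on the schedule. ∎

**Transfer to tied weights.** With $x(0)=\varepsilon\alpha^+$ and $s=4t/L$, Eq. (3.1) is the equation of Sec. 5.1 with $x^-=0$. The comparison vectors in Lemmas 4.1 and 5.1 are nonnegative. Deleting all terms involving $x^-$, $\alpha^-$ and $\xi_-$ therefore proves Thm. 2.1, Cor. 2.2 and Thm. 2.3 for $x=u\circ u$ and the lasso restricted to $x\ge0$.
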